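# On the Approximation Ratio of Semidefinite Relaxations for the Relative Pose Problem Between Cameras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certifiable methods for the Relative Pose problem (RPp) compare the epipolar cost of a solution with a lower bound $d$ obtained from a semidefinite relaxation. The sufficient condition of Garcia-Salguero and Gonzalez-Jimenez makes this comparison with an absolute tolerance that is at least as large as the cost itself. We ask whether a better relaxation would allow a *relative* tolerance, that is, whether $d$ can always be a fixed fraction of the optimal cost $f^\star$.

The answer is negative for every semidefinite relaxation whose feasible set does not depend on the data, whatever its size. We give explicit, nearly degenerate instances with six correspondences on which $f^\star>0$ tends to zero and $d=O((f^\star)^{5/4})$. We then determine, up to an absolute constant, the best worst-case ratio in terms of $\nu=\sqrt{f^\star}/\mu_2$, where $\mu_2>0$ is the second smallest eigenvalue of the data matrix. A relaxation of size 15, built from known constraints, satisfies $f^\star\le(1+8\nu)d$. No data-independent semidefinite relaxation improves on this linear growth.

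**Index Terms**

Relative Pose problem; optimality certification; semidefinite relaxation; approximation ratio; sums of squares

## I. Introduction

The relative pose of two calibrated cameras is commonly estimated by minimizing the squared epipolar error over the normalized essential matrices [3]. Since local methods may stop at a suboptimal point, several semidefinite relaxations have been proposed to bound the optimal cost from below.

Briales *et al.* [4] relax a formulation in the rotation and the translation. Zhao [5] uses only seven quadratic constraints. The certifier in [2] discards one of them to obtain the multipliers in closed form, while [6], [7] add redundant constraints. Garcia-Salguero and Gonzalez-Jimenez [1] consider six ways of discarding a constraint, select one from the data, and derive a fast sufficient condition from it.

The condition in [1] contains a threshold $\epsilon_0$. It applies to solutions with cost $\epsilon^2\le\epsilon_0$, and it ensures that the eigenvalues of the Hessian of the Lagrangian are at least $-\epsilon_0$. Feasible vectors have squared norm 3, so weak duality turns this into $f^\star\ge\epsilon^2-3\epsilon_0$. This bound is never positive. To exclude a pose with, say, half the cost of the candidate, the tolerance must scale with the cost. This suggests the following question:

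> *Does some relaxation, or some finite list of relaxations to choose from, always certify a fixed fraction of the optimal cost? If not, what is the best fraction that can be guaranteed?*

The closest results we know concern either exactness or additive errors.

- Brynte *et al.* [8] found non-tight instances for the standard relaxations of several rotation estimation problems.
- Scheiderer [9] and Fawzi [10] proved that certain convex sets have no exact semidefinite representation of any size. Statements of this kind leave open a relaxation that is always within one percent of the optimum of a least-squares problem.
- The hierarchy of Lasserre [11] has additive error $O(r^{-2})$ at order $r$ on the sphere [12], recently improved to $O(r^{-4})$ [13]. Such bounds give no relative guarantee when the optimal cost is small.

To our knowledge, no multiplicative guarantee or obstruction has been published for relaxations of the RPp.

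### A. Contributions

We answer the question for semidefinite relaxations in which the data enter only through the objective.

First, none of them has a bounded ratio (Theorem 3.1). Six correspondences inside a field of view of 100 degrees suffice, and the loss is a power of the cost. On the same instances, a sum-of-squares certificate for a fixed fraction of $f^\star$ needs degree at least of order $(f^\star)^{-1/4}$.

Second, when $\mu_2>0$, the best worst-case ratio is of order $1+\sqrt{f^\star}/\mu_2$ (Theorem 3.2). It is attained by adding the adjugate constraints of [6] to the seven standard ones. By this measure, no larger relaxation gains more than an absolute constant. In contrast, the relaxations of [1], [2], [5] can have infinite ratio even when $\sqrt{f^\star}/\mu_2$ is arbitrarily small (Proposition 3.3).

The proof of Theorem 3.1 borrows three ideas:

- Semidefinite lifts yield sums of squares [14], which can be expanded at a smooth point [9], [10].
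- The essential variety has a bilinear structure, which underlies its determinantal description in [15].
- Nonnegative biquadratic forms need not be sums of squares [16]. Our functional in Lemma 3.7 plays the role of the bound entangled states of [17], [18].

What we add is an explicit realization of such a state by epipolar residuals, and an estimate showing that the relaxation then loses almost the whole cost.

### B. Notation

Vectors and matrices are bold. The vector $\boldsymbol e\in\mathbb R^9$ stacks the rows of $\boldsymbol E$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues are ordered as $\mu_1\le\mu_2\le\dots$ and singular values as $\sigma_1\ge\sigma_2\ge\dots$. The symmetric matrices of size $n$ form $\mathbb S^n$. We identify $\mathbb R^2$ with $\mathbb C$.

The letter $C$ denotes positive absolute constants, which may change between formulas. Constants in $O(\cdot)$ are absolute in Sections III and IV.

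## II. Relative Pose Problem and Semidefinite Relaxations

### A. Relative Pose problem

An instance consists of $N$ pairs of unit vectors $(\boldsymbol f_i,\boldsymbol f_i')$. Its residuals are $\epsilon_i(\boldsymbol E)=\boldsymbol f_i'^T\boldsymbol E\boldsymbol f_i$, and its cost is

$$f(\boldsymbol E)=\frac1N\sum_{i=1}^N\epsilon_i(\boldsymbol E)^2=\boldsymbol e^T\boldsymbol Q\boldsymbol e .$$

The eigenvalues of the data matrix $\boldsymbol Q$ are $\mu_1,\dots,\mu_9$. Note that $\sqrt f$ is a seminorm and that $\sqrt{f(\boldsymbol E)}\le\|\boldsymbol E\|_2$.

The set $\mathbb E$ of normalized essential matrices consists of the matrices with singular values $(1,1,0)$. The minimum of $f$ over $\mathbb E$ is [1], [5]

$$f^\star=\min_{\boldsymbol E,\boldsymbol t} f(\boldsymbol E)\quad\text{subject to}\quad \boldsymbol E\boldsymbol E^T=(\boldsymbol t^T\boldsymbol t)\boldsymbol I_3-\boldsymbol t\boldsymbol t^T,\quad \boldsymbol t^T\boldsymbol t=1. \tag{O}$$

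An *orientation* $(\boldsymbol U,\boldsymbol V)\in\mathrm{SO}(3)^2$ replaces each pair by $(\boldsymbol V\boldsymbol f_i,\boldsymbol U\boldsymbol f_i')$. The new cost at $\boldsymbol U\boldsymbol E\boldsymbol V^T$ equals the old cost at $\boldsymbol E$, so $f^\star$ and the $\mu_i$ are unchanged.

### B. Semidefinite relaxations

A *semidefinite relaxation* is a set $\mathcal R\subset\mathbb S^9$, independent of the data, with two properties:

1. It contains $\boldsymbol e\boldsymbol e^T$ for every $\boldsymbol E\in\mathbb E$.
2. It is an affine image of a set $\{\boldsymbol y:\boldsymbol Y(\boldsymbol y)\succeq0\}$, where $\boldsymbol Y$ is an affine map into symmetric matrices of any finite size.

Its value is

$$d_{\mathcal R}=\inf_{\boldsymbol X\in\mathcal R}\operatorname{tr}(\boldsymbol Q\boldsymbol X)\le f^\star .$$

Every bound obtained from a dual feasible point is at most $d_{\mathcal R}$. The definition covers the relaxations of [1], [2], [4]–[6] and each order of the Lasserre hierarchy. It does not cover constraints built from the data, such as the cheirality constraints in [7].

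We use two particular bounds. The *adjugate relaxation*, with value $d_{\rm adj}$, is Shor's relaxation of (O) after adding a vector $\boldsymbol q\in\mathbb R^3$ and the constraints [6], [7]

$$\operatorname{adj}(\boldsymbol E)=\boldsymbol q\boldsymbol t^T,\qquad \boldsymbol q^T\boldsymbol q=1. \tag{1}$$

Its variable is a positive semidefinite matrix of size 15.

The *bound of order $r$*, written $d_r$, is the supremum of the $\lambda$ for which $f-\lambda$ agrees, on the feasible set of (O), with a sum of squares of polynomials of degree at most $r$ in $(\boldsymbol E,\boldsymbol t)$. This allows every valid polynomial equality as a redundant constraint. The value $d_r$ does not depend on the orientation.

## III. Relative Tolerances Cannot Be Guaranteed

We begin with the statements.

**Theorem 3.1 (Unbounded Ratio).** *There is a family of instances with $N=6$, indexed by $\tau\in(0,\tau_0]$, such that $\tau^4/C\le f^\star\le C\tau^4$ and the observations in each camera lie in a cone of aperture 100 degrees. The family has the following properties.*

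*(a) For every semidefinite relaxation $\mathcal R$ there is a dense open set of orientations, for each of which*

$$d_{\mathcal R}\le K\,(f^\star)^{5/4}$$

*for all sufficiently small $\tau$. The constant $K$ depends on $\mathcal R$ and on the orientation.*

*(b) For every $r\ge1$ and every $\tau\in(0,\tau_0]$, we have $d_r\le C\,r\,(f^\star)^{5/4}$.*

**Corollary 3.1.1.** *For any semidefinite relaxations $\mathcal R_1,\dots,\mathcal R_m$ and any $\eta>0$, there is a nonempty open set of instances with $N=6$ on which $f^\star>0$ and $\max_j d_{\mathcal R_j}<\eta f^\star$.*

*Proof.* The intersection of the $\mathcal R_j$ is a semidefinite relaxation whose value is at least $\max_jd_{\mathcal R_j}$. Theorem 3.1(a) gives one instance with the required inequalities. They persist nearby, because $f^\star$ is continuous in $\boldsymbol Q$ and each $d_{\mathcal R_j}$ is upper semicontinuous. ∎

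Thus selecting from a finite list after seeing the data, as in [1], does not give a bounded ratio.

**Theorem 3.2 (Best Possible Ratio).**

*(a) Every instance with $\mu_2>0$ satisfies*

$$\sqrt{f^\star}\le\sqrt{d_{\rm adj}}+\frac{4\,d_{\rm adj}}{\mu_2},\qquad\text{and hence}\qquad f^\star\le\Big(1+\frac{8\sqrt{f^\star}}{\mu_2}\Big)d_{\rm adj}. \tag{2}$$

*(b) There is an absolute constant $C_0$ with the following property. For every semidefinite relaxation $\mathcal R$ and every $\nu\ge C_0$, there are instances with $N=8$ and arbitrarily small $f^\star>0$ such that*

$$\sqrt{f^\star}\le\nu\mu_2\qquad\text{and}\qquad d_{\mathcal R}\le\frac{C_0}{\nu}f^\star .$$

The factor in (2) can be bounded before any relaxation is solved: replace $f^\star$ in it by the cost of any essential matrix, for example the output of the eight-point algorithm.

**Proposition 3.3.** *For every $\nu>0$ there is an instance with $N=8$ and $0<\sqrt{f^\star}\le\nu\mu_2$ on which Shor's relaxation of (O), and each of the six relaxations in [1], has value zero.*

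The rest of this Section proves Theorem 3.1. The other two results are proved in Section IV.

### A. The instances

Write any $3\times3$ matrix as

$$\boldsymbol E=\begin{pmatrix}\boldsymbol A&b\\ c^T&u\end{pmatrix},\qquad \boldsymbol A\zeta=(\alpha+i\theta)\zeta+s\bar\zeta ,$$

with $\alpha,\theta,u\in\mathbb R$ and $s,b,c\in\mathbb C$. For $\boldsymbol f=(\zeta,h)$ and $\boldsymbol f'=(\zeta',h')$ in $\mathbb C\times\mathbb R$,

$$\boldsymbol f'^T\boldsymbol E\boldsymbol f=\operatorname{Re}(\bar\zeta'\boldsymbol A\zeta)+h\operatorname{Re}(\bar\zeta' b)+h'\operatorname{Re}(\bar\zeta c)+hh'u. \tag{3}$$

Let $\boldsymbol E_\circ=\operatorname{diag}(1,1,0)$. For $j\in\{-1,0,1\}$ put

$$\zeta_j=e^{ij\pi/36},\qquad h_j=-\tfrac52\operatorname{Re}\zeta_j^3,\qquad h_j'=-\tfrac54\operatorname{Im}\zeta_j^3 .$$

Given $\tau>0$ and $0<\delta\le1$, consider the following pairs, each vector then being normalized:

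$$\begin{aligned}
\boldsymbol f&=(\tau\omega,\,1), & \boldsymbol f'&=(-2\tau\omega,\,1), && \omega^3=1;\\
\boldsymbol f&=(\zeta_j,\,\tau h_j), & \boldsymbol f'&=(i\zeta_j,\,\tau h_j'), && j=-1,0,1;\\
\boldsymbol f&=(\zeta_j,\,\tau (h_j+\delta)), & \boldsymbol f'&=(i\zeta_j,\,\tau h_j'), && j=0,1 .
\end{aligned} \tag{4}$$

The *six-point instance* consists of the first two rows, and the *eight-point instance* of all three. The first row lies near the epipoles of $\boldsymbol E_\circ$, and the other rows are almost orthogonal to its baseline. For small $\tau$, every $\boldsymbol f$ is within 46 degrees of $(1,0,1)$ and every $\boldsymbol f'$ is within 46 degrees of $(0,1,1)$.

Define the linear forms

$$\ell_1=\theta,\quad \ell_2=s+\tfrac52\tau\bar b,\quad \ell_3=u-2\tau^2\alpha,\quad \ell_4=\tau(c-2b),\quad \ell_5=\delta\tau b,$$

and let $\boldsymbol\ell\in\mathbb R^N$ collect their real components. For the six-point instance we omit $\ell_5$ and read $\delta=0$ in all estimates.

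**Lemma 3.4.** *There is an invertible matrix $\boldsymbol T$, independent of $\tau$ and $\delta$, such that the vector of residuals of any $\boldsymbol E\in\mathbb R^{3\times3}$ satisfies*

$$\boldsymbol\epsilon=\boldsymbol T\boldsymbol\ell+O\big(\tau^2|\boldsymbol\ell|+\tau^3|\boldsymbol E|\big). \tag{5}$$

*Proof.* The choice of $h_j,h_j'$ gives

$$\tfrac52\operatorname{Im}(\bar\zeta_j^2\bar b)=-\tfrac52\operatorname{Im}(\zeta_j^3\cdot\bar\zeta_jb)=h_j\operatorname{Im}(\bar\zeta_jb)+2h_j'\operatorname{Re}(\bar\zeta_jb).$$

By (3), before normalization and up to errors $O(\tau^2(|s|+|u|))$, the residuals of the first two rows of (4) are

$$\ell_3+\operatorname{Re}(\bar\omega\ell_4)\qquad\text{and}\qquad \ell_1+\operatorname{Im}(\bar\zeta_j^2\ell_2)+h_j'\operatorname{Re}(\bar\zeta_j\ell_4).$$

The third row adds $\operatorname{Im}(\bar\zeta_j\ell_5)$ to the second expression. These expressions define $\boldsymbol T$.

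Three distinct points of a circle are not collinear. Hence the first row determines $\ell_3,\ell_4$, and the second then determines $\ell_1,\ell_2$. The third determines $\ell_5$, since $\zeta_0$ and $\zeta_1$ are not parallel. So $\boldsymbol T$ is invertible.

Finally, $|s|+|u|=O(|\boldsymbol\ell|+\tau|\boldsymbol E|)$, and normalization multiplies each residual by $1+O(\tau^2)$. ∎

**Lemma 3.5.** *For small $\tau$, both instances satisfy $\tau^4/C\le f^\star\le f(\boldsymbol E_\circ)\le C\tau^4$.*

*Proof.* The upper bound follows from (5), since $|\boldsymbol\ell(\boldsymbol E_\circ)|=2\tau^2$. The eight-point cost is at least $6/8$ of the six-point cost, so it suffices to bound the latter from below.

Suppose that along a sequence $\tau\to0$ there are $\boldsymbol E\in\mathbb E$ with $f(\boldsymbol E)=o(\tau^4)$. By (5), $\ell_1,\dots,\ell_4$ are all $o(\tau^2)$.

Pass to a convergent subsequence. Its limit has $\theta=s=u=0$ and $c=2b$, so its determinant is $-2\alpha|b|^2$, which must vanish. If $b\ne0$, then $\alpha=0$ and the singular values are $2|b|,|b|,0$. This is impossible in $\mathbb E$. Therefore the limit is $\pm\boldsymbol E_\circ$, and after a change of sign we may assume $\boldsymbol E\to\boldsymbol E_\circ$.

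Let $\boldsymbol t=(t_\perp,t_3)\in\mathbb C\times\mathbb R$ be feasible with $\boldsymbol E$ in (O), so that $t_3^2\to1$. From $\boldsymbol t^T\boldsymbol E=0$ we obtain $t_\perp=-t_3\boldsymbol A^{-T}c$ and $u=c^T\boldsymbol A^{-1}b$.

The upper left block of the constraint in (O) is $\boldsymbol A\boldsymbol A^T+bb^T+t_\perp t_\perp^T=\boldsymbol I_2$. Applying it to $\zeta$ and comparing the coefficients of $\bar\zeta$ gives $4(\alpha+i\theta)s=-(b^2+t_\perp^2)$. Since $\boldsymbol A\to\boldsymbol I_2$,

$$s=-\tfrac14(b^2+c^2)+o(|b|^2+|c|^2),\qquad u=\operatorname{Re}(b\bar c)+o(|b|^2+|c|^2).$$

The estimates on $\ell_4$ and $\ell_3$ give $c=2b+o(\tau)$ and $u=(2+o(1))\tau^2$. The formula for $u$ then forces $|b|=(1+o(1))\tau$, and the formula for $s$ gives $|s|=(\tfrac54+o(1))\tau^2$. But the estimate on $\ell_2$ gives $|s|=(\tfrac52+o(1))\tau^2$, a contradiction. ∎

### B. A bilinear model of the cost

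For $v\in\mathbb R^2$, let $\boldsymbol J(v)$ consist of the first two columns of the rotation $\exp\left(\begin{smallmatrix}\boldsymbol 0&-v\\ v^T&0\end{smallmatrix}\right)$:

$$\boldsymbol J(v)=\begin{pmatrix}\boldsymbol I_2-\frac{1-\cos|v|}{|v|^2}vv^T\\[2pt] \frac{\sin|v|}{|v|}v^T\end{pmatrix}.$$

For $x=(z,w)\in\mathbb C^2$ put

$$\beta=z+w,\qquad\gamma=i(w-z),\qquad \Phi(x)=\boldsymbol J(\gamma)\boldsymbol J(\beta)^T\in\mathbb E .$$

Then $\Phi(0)=\boldsymbol E_\circ$. Let $D=\{|z|\le1,\ |w|\le1\}$. We call a real polynomial *bi-affine* if it is real-affine in $z$ and in $w$ separately. The real components of

$$\boldsymbol P(x)=\big(0,\ \ -zw+\tfrac52\bar\beta,\ \ 2\operatorname{Im}(z\bar w)-2,\ \ \gamma-2\beta,\ \ \delta\beta\big)$$

are bi-affine. As before, the last entry is omitted when $N=6$.

**Lemma 3.6.** *For small $\tau$,*

$$\sqrt{f(\Phi(z,w))}\le C(\tau+|z|)(\tau+|w|)\qquad\text{on }\mathbb C^2, \tag{6}$$

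$$\tau^{-4}f(\Phi(\tau x))=\tfrac1N|\boldsymbol T\boldsymbol P(x)|^2+O(\tau)\qquad\text{on }D. \tag{7}$$

*Proof.* If $z=0$ or $w=0$, then $\gamma=\pm i\beta$. In that case $\Phi$ has $\boldsymbol A=\cos|\beta|\,\boldsymbol I_2$ and $u=0$. So the coordinates $\theta,s,u$ of $\Phi$ vanish on both planes.

The second derivatives of $\Phi$ are bounded on $\mathbb C^2$, by Duhamel's formula for exponentials of skew-symmetric matrices. Integrating the mixed derivatives gives $|\theta|+|s|+|u|\le C|z||w|$. Also $|b|,|c|\le|z|+|w|$. Together with (5), this proves (6).

We have $\beta^2+\gamma^2=4zw$ and $\operatorname{Re}(\beta\bar\gamma)=2\operatorname{Im}(z\bar w)$. Near the origin, $\boldsymbol A=\boldsymbol I_2-\frac12(\beta\beta^T+\gamma\gamma^T)+O(|x|^4)$. The coordinates of $\Phi(x)$ are therefore

$$\begin{aligned}
\alpha&=1+O(|x|^2), & b&=\beta+O(|x|^3), & c&=\gamma+O(|x|^3),\\
\theta&=O(|x|^4), & s&=-zw+O(|x|^4), & u&=2\operatorname{Im}(z\bar w)+O(|x|^4).
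\end{aligned}$$

Hence $\boldsymbol\ell(\Phi(\tau x))=\tau^2\boldsymbol P(x)+O(\tau^4)$ on $D$, and (5) gives (7). ∎

For $N=6$, the following functional treats squares of bi-affine polynomials as a probability measure on the zeros of $\boldsymbol P$ would, although $\boldsymbol P$ has no zeros.

**Lemma 3.7.** *There is a linear functional $L$ on the real polynomials of degree at most four on $\mathbb C^2$, independent of $\tau$ and $\delta$, such that*

$$L(1)=1,\qquad L(p^2)\ge0\ \text{ for all bi-affine }p,\qquad L(|\boldsymbol T\boldsymbol P|^2)\le C\delta^2 .$$

*Proof.* Let $m$ be the probability measure with mass $3/4$ at the origin and mass $1/12$ at each of the points

$$(z,w)=\big((1+2i)\omega,\ (1-2i)\omega\big),\qquad\omega^3=1 .$$

At these three points, $\beta=2\omega$, $\gamma=4\omega$, $zw=5\bar\omega$ and $z\bar w=-3+4i$. Thus the second and fourth entries of $\boldsymbol P$ vanish on the support of $m$.

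Put $n=z\bar w+\frac34-i$. The third entry of $\boldsymbol P$ is $2\operatorname{Im}n$, and

$$\int n\,dm=0,\qquad \int|n|^2dm=\tfrac{75}{16},\qquad \int n^2dm=-\tfrac3{16}(7+24i).$$

For a polynomial $p$ in $z,\bar z,w,\bar w$ define

$$L(p)=\int p\,dm+\big(6+\tfrac92i\big)[z^2\bar w^2]p+\big(6-\tfrac92i\big)[\bar z^2w^2]p ,$$

where the brackets extract coefficients. This functional is real on real polynomials, and $L(1)=1$. It satisfies $L(n^2)=L(\bar n^2)=L(|n|^2)=\frac{75}{16}$. Consequently

$$L\big((\operatorname{Re}n)^2\big)=\tfrac{75}{16},\qquad L(\operatorname{Re}n\operatorname{Im}n)=L\big((\operatorname{Im}n)^2\big)=0 .$$

Every bi-affine polynomial has the form

$$p=a_0+a_1\operatorname{Re}n+a_2\operatorname{Im}n+\tilde p,\qquad \tilde p=\operatorname{Re}(k_1z+k_2w+k_3zw),$$

with $a_j\in\mathbb R$ and $k_j\in\mathbb C$. Both $m$ and $n$ are invariant under $(z,w)\mapsto(\omega z,\omega w)$, whereas $\tilde p$ sums to zero over $\omega$. So $\tilde p$ is orthogonal to $1$, $n$ and $\bar n$ under $m$.

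Moreover, the monomials $z^2\bar w^2$ and $\bar z^2w^2$ do not occur in the terms of $p^2$ that involve $\tilde p$. Therefore

$$L(p^2)=a_0^2+\tfrac{75}{16}a_1^2+\int\tilde p^{\,2}dm\ge0 .$$

If $p$ is a component of $\boldsymbol T\boldsymbol P$, then $a_0=a_1=0$, and $\tilde p=O(\delta)$ on the support of $m$. This proves the last claim. ∎

Point evaluations on $D$ span the dual of the space of polynomials of degree at most four. We fix a representation of $L$ as a finite signed combination of them. It shows that $|L(p)|\le C\sup_D|p|$ on that space.

A *pure* second derivative will mean a second directional derivative along a unit vector of $\mathbb C\times\{0\}$ or of $\{0\}\times\mathbb C$.

**Lemma 3.8.** *Let $\tau$ be small, $\lambda\ge0$ and $K\ge1$. Suppose that $f\circ\Phi-\lambda=|\boldsymbol g|^2$ on $\tau D$, where $\boldsymbol g$ is a vector-valued $C^2$ function whose pure second derivatives have norm at most $K\tau$ on $\tau D$. Then*

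$$\lambda\le C(\delta^2\tau^4+K\tau^5). \tag{8}$$

*Proof.* Evaluation at the origin gives $\lambda\le f(\boldsymbol E_\circ)\le C\tau^4$, so we may assume $K\tau\le1$.

Let $\boldsymbol G(x)=\tau^{-2}\boldsymbol g(\tau x)$. By (6), $|\boldsymbol G|\le C$ on $D$. The pure second derivatives of $\boldsymbol G$ have norm at most $K\tau$.

Let $I_z$ denote real-affine interpolation in $z$ at the nodes $0,1,i$, and define $I_w$ likewise. These operators are bounded in the supremum norm on $D$. By Taylor's theorem, $\boldsymbol G-I_z\boldsymbol G$ and $\boldsymbol G-I_w\boldsymbol G$ are $O(K\tau)$. The map $\boldsymbol p=I_zI_w\boldsymbol G$ has bi-affine components, and

$$\boldsymbol G-\boldsymbol p=(\boldsymbol G-I_z\boldsymbol G)+I_z(\boldsymbol G-I_w\boldsymbol G)=O(K\tau).$$

By (7), the polynomial

$$|\boldsymbol p|^2-\tfrac1N|\boldsymbol T\boldsymbol P|^2+\tau^{-4}\lambda$$

is $O(K\tau)$ on $D$. Applying $L$ and Lemma 3.7 yields $\tau^{-4}\lambda\le C(\delta^2+K\tau)$. ∎

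### C. Arbitrary relaxations

**Lemma 3.9.** *For every semidefinite relaxation $\mathcal R$ there is a dense open set of orientations, for each of which there is $K\ge1$ such that both instances satisfy*

$$d_{\mathcal R}\le C(\delta^2\tau^4+K\tau^5)$$

*for all sufficiently small $\tau$. The constant $C$ does not depend on $\mathcal R$.*

*Proof.* We first recall the factorization argument of [14], in the form used in [10]. Restricting to the affine hull and removing a common kernel, we may assume that $\boldsymbol Y(\boldsymbol y)\succ0$ for some $\boldsymbol y$ [19]. Choose a semialgebraic map $\boldsymbol E\mapsto\boldsymbol y(\boldsymbol E)$ that assigns to each $\boldsymbol E\in\mathbb E$ a feasible preimage of $\boldsymbol e\boldsymbol e^T$.

If $d_{\mathcal R}\le0$ there is nothing to prove. Otherwise, semidefinite duality provides $\boldsymbol Z\succeq0$ and $z_0\ge0$ with

$$f(\boldsymbol E)-d_{\mathcal R}=z_0+\operatorname{tr}\big(\boldsymbol Z\,\boldsymbol Y(\boldsymbol y(\boldsymbol E))\big)=z_0+\big|\boldsymbol Z^{1/2}\boldsymbol Y(\boldsymbol y(\boldsymbol E))^{1/2}\big|^2 .$$

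Thus $f-d_{\mathcal R}$ is a sum of squares from the space spanned by $1$ and the entries of $\boldsymbol Y(\boldsymbol y(\boldsymbol E))^{1/2}$. This space has finite dimension and does not depend on the data. Its generators are semialgebraic, so they are $C^3$ on a common dense open subset of $\mathbb E$ [20].

The orientations for which $\boldsymbol U\boldsymbol E_\circ\boldsymbol V^T$ lies in that subset form a dense open set, since the orbit map is continuous and open. Fix one of them, and compose the functions above with $x\mapsto\boldsymbol U\Phi(x)\boldsymbol V^T$. This gives a finite-dimensional space $\mathcal F$ of $C^3$ functions on some polydisc $\rho D$, with $0<\rho\le1$.

Write $f$ again for the cost of the unrotated instance (4). Then $f\circ\Phi-d_{\mathcal R}=|\boldsymbol g|^2$, where the components of $\boldsymbol g$ lie in $\mathcal F$.

All norms on a finite-dimensional space are equivalent. We apply this to $\mathcal F$ and to its restrictions to the planes $z=0$ and $w=0$. There is then a constant $K_1$ such that, for every $\psi\in\mathcal F$:

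- the third derivatives of $\psi$ on $\rho D$ are bounded by $K_1\sup_{\rho D}|\psi|$;
- the pure second derivatives of $\psi$ at the origin are bounded by $K_1\sup_{\rho D\cap\{zw=0\}}|\psi|$.

Take $\psi=\boldsymbol v^T\boldsymbol g$ with $|\boldsymbol v|=1$. By (6), the first supremum is at most $C$ and the second is at most $C\tau$. Hence, for $\tau\le\rho$, the pure second derivatives of $\boldsymbol g$ are at most $CK_1\tau$ throughout $\tau D$. Lemma 3.8 completes the proof. ∎

### D. Proof of Theorem 3.1

Use the six-point instance. Lemma 3.5 gives the size of $f^\star$, and part (a) follows from Lemma 3.9 with $\delta=0$.

For part (b), we may assume $r\tau\le1$, since otherwise $d_r\le f^\star\le Cr\tau^5$. Let $\lambda\ge0$ admit a representation of order $r$. Substitute $\boldsymbol E=\Phi(x)$, and for $\boldsymbol t$ the third column of the rotation that defines $\boldsymbol J(\gamma)$. This pair is feasible in (O), so we obtain $f\circ\Phi-\lambda=|\boldsymbol g|^2$ on all of $\mathbb C^2$.

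Fix $x\in\tau D$ and a unit vector $v$ in one of the two coordinate planes, and put $\boldsymbol k(\xi)=\boldsymbol g(x+\xi v)$ for real $\xi$. By (6),

$$|\boldsymbol k(\xi)|\le C\tau(\tau+|\xi|).$$

Along this line, each of the two rotations has the form $\exp(\boldsymbol S_0+\xi\boldsymbol S_1)$, with $\boldsymbol S_0,\boldsymbol S_1$ real skew-symmetric and $\|\boldsymbol S_1\|_2=1$. For complex $\xi$ its spectral norm is at most $e^{|\operatorname{Im}\xi|}$. So $\boldsymbol k$ extends to an entire function bounded by a multiple of $e^{2r|\operatorname{Im}\xi|}$. By the Paley–Wiener–Schwartz theorem [21, Th. 7.3.1], its Fourier transform is supported in $[-2r,2r]$.

Fix a Schwartz function $\varphi$ whose Fourier transform equals one on $[-3,3]$, and let $\varphi_r(\xi)=r\varphi(r\xi)$. Then $\boldsymbol k=\boldsymbol k*\varphi_r$, and

$$|\boldsymbol k''(0)|\le C\tau\int|\varphi_r''(\xi)|(\tau+|\xi|)\,d\xi\le C\tau(r^2\tau+r)\le Cr\tau .$$

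Lemma 3.8 with $K=Cr$ gives $\lambda\le Cr\tau^5\le Cr(f^\star)^{5/4}$. ∎

## IV. The Best Ratio: Introducing the Second Eigenvalue

The six-point instances have $\mu_2=0$. We now show that $\mu_2$ governs the worst-case ratio.

### A. Proof of Theorem 3.2(a)

Write $d=d_{\rm adj}$. Since $f^\star\le1$, the first inequality in (2) is trivial when $d/\mu_2\ge1/4$. Assume therefore that $d/\mu_2<1/4$.

The feasible set of the adjugate relaxation is compact, so an optimal matrix exists. Regard it as the second-moment matrix of a random vector $(\boldsymbol E,\boldsymbol t,\boldsymbol q)$, and denote expectations by $\langle\cdot\rangle$. The constraints in (O) and (1) hold in expectation, and $\langle f(\boldsymbol E)\rangle=d$.

Let $\boldsymbol e_0$ be a unit eigenvector of $\boldsymbol Q$ for $\mu_1$, and put $\xi=\boldsymbol e_0^T\boldsymbol e$. Since $\boldsymbol Q\succeq\mu_2(\boldsymbol I_9-\boldsymbol e_0\boldsymbol e_0^T)$,

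$$\langle|\boldsymbol e-\xi\boldsymbol e_0|^2\rangle\le d/\mu_2 .$$

As $\langle|\boldsymbol e|^2\rangle=2$, it follows that $\langle\xi^2\rangle>0$. Define

$$\boldsymbol M=\frac{\langle\xi\boldsymbol E\rangle}{\langle\xi^2\rangle^{1/2}},\qquad \boldsymbol W=\boldsymbol E-\frac{\xi\,\boldsymbol M}{\langle\xi^2\rangle^{1/2}},\qquad v=\langle|\boldsymbol W|^2\rangle .$$

The matrix $\boldsymbol W$ is the residual of the least-squares regression of $\boldsymbol E$ on $\xi$. Hence $v\le d/\mu_2<1/4$ and $\langle\xi\boldsymbol W\rangle=0$. Consequently, every quadratic form $p$ satisfies

$$\langle p(\boldsymbol E)\rangle=p(\boldsymbol M)+\langle p(\boldsymbol W)\rangle. \tag{9}$$

Let $\sigma_1,\sigma_2,\sigma_3$ be the singular values of $\boldsymbol M$. Apply (9) to $f$, to $\boldsymbol E\boldsymbol E^T$ and to $|\boldsymbol E|^2$. Since $\langle\boldsymbol E\boldsymbol E^T\rangle\preceq\boldsymbol I_3$, this gives

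$$f(\boldsymbol M)\le d,\qquad \sigma_1\le1,\qquad \sigma_1^2+\sigma_2^2+\sigma_3^2=2-v .$$

The singular values of the adjugate of a $3\times3$ matrix are the pairwise products of its singular values. In particular $\|\operatorname{adj}\boldsymbol W\|_*\le|\boldsymbol W|^2$. Also $\|\langle\boldsymbol q\boldsymbol t^T\rangle\|_*\le\langle|\boldsymbol q||\boldsymbol t|\rangle\le1$. Applying (9) to the adjugate, we obtain

$$\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3=\|\operatorname{adj}\boldsymbol M\|_*\le1+v .$$

Thus $(\sum_i\sigma_i)^2\le4+v$, so $\sum_i\sigma_i\le2+v/4$. Subtracting the sum of squares gives

$$\sum_{i=1}^3\sigma_i(1-\sigma_i)\le\tfrac54v, \tag{10}$$

where all three terms are nonnegative.

We have $\sigma_3\le(2+v/4)/3\le11/16$, so (10) gives $\sigma_3\le4v$. We also have $2\sigma_2^2\ge1-v$, hence $\sigma_2\ge1/2$, and (10) gives $1-\sigma_1\le1-\sigma_2\le\frac52v$.

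Replacing the singular values of $\boldsymbol M$ by $(1,1,0)$ therefore produces $\hat{\boldsymbol E}\in\mathbb E$ with $\|\hat{\boldsymbol E}-\boldsymbol M\|_2\le4v$. It follows that

$$\sqrt{f^\star}\le\sqrt{f(\hat{\boldsymbol E})}\le\sqrt{f(\boldsymbol M)}+4v\le\sqrt d+4d/\mu_2 .$$

For the second inequality in (2), multiply the first by $\sqrt{f^\star}$ and use $\sqrt{f^\star d}\le(f^\star+d)/2$. ∎

### B. Proof of Theorem 3.2(b)

Consider the eight-point instance with $\delta\in(0,1]$ fixed. On the hyperplane $\alpha=0$, the definitions of $\ell_1,\dots,\ell_5$ give $|\boldsymbol E|\le C|\boldsymbol\ell|/(\delta\tau)$.

By (5), once $\tau$ is small in terms of $\delta$, we have $f(\boldsymbol E)\ge\delta^2\tau^2|\boldsymbol E|^2/C$ on this hyperplane. The Courant–Fischer theorem gives $\mu_2\ge\delta^2\tau^2/C$. With Lemma 3.5,

$$\sqrt{f^\star}/\mu_2\le C_1/\delta^2$$

for an absolute constant $C_1$.

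Given $\nu\ge C_1$, choose $\delta^2=C_1/\nu$, so that $\sqrt{f^\star}\le\nu\mu_2$. Take an orientation and a constant $K$ from Lemma 3.9, and take $\tau$ so small that $K\tau\le\delta^2$. Lemmas 3.9 and 3.5 give

$$d_{\mathcal R}\le C\delta^2\tau^4\le C_2\delta^2f^\star=C_1C_2f^\star/\nu ,$$

with $C_2$ absolute. The claim follows with $C_0=\max(C_1,C_1C_2)$. ∎

### C. Proof of Proposition 3.3

Take eight generic noiseless correspondences for $\boldsymbol E_\circ$, so that $\mu_2>0$ [3] and $\boldsymbol E_\circ\boldsymbol f_i\ne0$. For small $\xi>0$ let

$$\boldsymbol E_\xi=\sqrt{2/(2+\xi^2)}\ \operatorname{diag}(1,1,\xi).$$

Project each $\boldsymbol f_i'$ onto the plane orthogonal to $\boldsymbol E_\xi\boldsymbol f_i$, and normalize it.

As $\xi\to0$, the new instance converges to the original one. Hence $f^\star\to0$ while $\mu_2$ stays bounded away from zero. The kernel of $\boldsymbol Q$ is spanned by $\boldsymbol E_\xi$, which has rank three, so $f^\star>0$.

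The matrix $\boldsymbol I_3-\boldsymbol E_\xi\boldsymbol E_\xi^T$ is positive semidefinite with trace one. Use it as the block for $\boldsymbol t\boldsymbol t^T$, with $\boldsymbol e_\xi\boldsymbol e_\xi^T$ as the block for $\boldsymbol e\boldsymbol e^T$ and zero off-diagonal blocks. This point is feasible for Shor's relaxation of (O) and has cost zero. It remains feasible when a constraint is discarded. All these relaxations have nonnegative value, so their value is zero. ∎

## V. Conclusion

The absolute threshold in the sufficient condition of [1] cannot be replaced by a relative one that succeeds on all instances. The obstruction is not particular to its six relaxations. It applies to every finite list of data-independent semidefinite relaxations.

When $\mu_2>0$, the best worst-case ratio is of order $1+\sqrt{f^\star}/\mu_2$, and the adjugate relaxation attains it. The eigenvalue $\mu_2$ comes from the same decomposition as the eight-point estimate, so this guarantee can be evaluated beforehand.

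Our lower bounds for arbitrary relaxations are worst-case statements, proved on nearly degenerate scenes. They do not measure how often large ratios occur in real images. We have not determined whether the exponent $5/4$ can be increased, or whether five correspondences already suffice. Relaxations whose constraints depend on the data also remain outside these results.

## References

[1] M. Garcia-Salguero and J. Gonzalez-Jimenez. A sufficient condition of optimality for the relative pose problem between cameras. *SIAM Journal on Imaging Sciences*, 14(4), 2021.

[2] M. Garcia-Salguero, J. Briales, and J. Gonzalez-Jimenez. Certifiable relative pose estimation. *Image and Vision Computing*, 109:104142, 2021.

[3] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, 2003.

[4] J. Briales, L. Kneip, and J. Gonzalez-Jimenez. A certifiably globally optimal solution to the non-minimal relative pose problem. In *CVPR*, pages 145–154, 2018.

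[5] J. Zhao. An efficient solution to non-minimal case essential matrix estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2020. arXiv:1903.09067.

[6] M. Garcia-Salguero, J. Briales, and J. Gonzalez-Jimenez. A tighter relaxation for the relative pose problem between cameras. *Journal of Mathematical Imaging and Vision*, 64:493–505, 2022.

[7] J. Tirado-Garín and J. Civera. From correspondences to pose: Non-minimal certifiably optimal relative pose without disambiguation. In *CVPR*, 2024.

[8] L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, and F. Kahl. On the tightness of semidefinite relaxations for rotation estimation. arXiv:2101.02099, 2021.

[9] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018.

[10] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 386, 2021. arXiv:1905.02575.

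[11] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[12] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere, and applications in quantum information theory. *Mathematical Programming*, 190, 2021. arXiv:1908.05155.

[13] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[15] G. Fløystad, J. Kileel, and G. Ottaviani. The Chow form of the essential variety in computer vision. arXiv:1604.04372, 2016.

[16] M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra and its Applications*, 12:95–100, 1975.

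[17] C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases and bound entanglement. *Physical Review Letters*, 82:5385–5388, 1999.

[18] B. M. Terhal. A family of indecomposable positive linear maps based on entangled quantum states. *Linear Algebra and its Applications*, 323:61–73, 2001.

[19] M. Ramana and A. J. Goldman. Some geometric results in semidefinite programming. *Journal of Global Optimization*, 7:33–50, 1995.

[20] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[21] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.
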